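\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathcal O}
\newcommand{\loc}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\unc}{unc}
\DeclareMathOperator{\tch}{touch}
\DeclareMathOperator{\Var}{Var}

\title{The Stability Threshold of Exact Cover and Lower Bounds\\
for Stable Instances of Euclidean $k$-\textsc{Means}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering instance is $\alpha$-stable if its optimal set of centres survives
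when distances are stretched by individual factors of at most $\alpha$.
Friggstad, Khodamoradi and Salavatipour proved that discrete Euclidean $k$-means
in unbounded dimension is hard on $(1+\eps_0)$-stable instances unless
$\mathrm{NP}=\mathrm{RP}$. Their constant $\eps_0$ is small and unspecified. It
comes from a stable covering problem.

We determine how stable a hard covering problem can be. Call an exact cover
$\tau$-stable if exchanging any of its sets for equally many others uncovers at
least a $\tau$ fraction of the elements that the exchange touches. Such a cover
can be found in polynomial time for every fixed $\tau>1/e$. For $\tau<1/e$ it
cannot, unless $\mathrm{NP}=\mathrm{RP}$.

Under the same assumption, and with a given set of candidate centres, we deduce
that $\alpha$-stable Euclidean $k$-means in dimension $O(\log n)$ is hard for
all $\alpha<\sqrt{1+2/e}\approx1.317$, even to approximate within $1+2/e-\eps$.
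In $\ell_1$, and hence in general metrics, hardness holds for
$\alpha<\sqrt{1+8/e}\approx1.986$ for $k$-means and for $\alpha<1+2/e$ for
$k$-median. The main step is a polynomial-size version of Feige's coverage
reduction whose error is proportional to the distance from the unique solution.
\end{abstract}

\section{Introduction}

Clustering is NP-hard, yet it is routinely carried out with simple heuristics.
One proposed explanation, due to Bilu and Linial \cite{BL} and developed for
clustering by Awasthi, Blum and Sheffet \cite{ABS}, is that a meaningful optimum
does not depend on the exact values of the distances. The force of this
explanation depends on a number. An optimum may well tolerate errors of five
percent in the data, and is much less likely to tolerate a doubling of
distances. So one would like to know how much stability makes the problem easy.

We work with discrete clustering. An instance consists of data points $\cX$,
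candidate centres $\cC$, a metric $\delta$ on $\cX\cup\cC$ and an integer $k$.
The goal is to choose $\loc\subseteq\cC$ of size $k$ minimizing
$\sum_{j\in\cX}\delta(j,\loc)^p$. This is $k$-median for $p=1$ and $k$-means for
$p=2$. We write $n$ for the total number of points.

\begin{definition}[$\alpha$-stability \cite{FKS}]\label{def:stable}
An instance is $\alpha$-stable if one set $\opt\subseteq\cC$ is the unique
optimum for every symmetric function $\delta'$ with
$\delta\le\delta'\le\alpha\delta$. The function $\delta'$ need not be a metric.
\end{definition}

Friggstad, Khodamoradi and Salavatipour \cite{FKS} showed that in fixed
dimension every constant $\alpha>1$ suffices for a polynomial-time exact
algorithm. They also showed that this fails in unbounded dimension: unless
$\mathrm{NP}=\mathrm{RP}$, there is an $\eps_0>0$ for which $(1+\eps_0)$-stable
Euclidean $k$-means has no PTAS. Their proof starts from a strong PCP
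\cite{DGG,Par} and loses a constant factor in each of several reductions, the
last of which is from a stable exact cover problem. It leaves open whether, say,
$1.01$-stable instances are easy. We show that instances with $\alpha=1.31$ are
still hard, and we find the exact threshold for the covering problem.

\subsection{Previous work}

Multi-swap local optima are globally optimal on instances with $\alpha>3$
\cite{CS}, and it is observed in \cite{FKS} that they can be reached in
polynomial time. When the centres are data points and the optimal
\emph{partition} is required to be stable, $\alpha\ge2$ suffices \cite{AMM}.

Lower bounds with explicit constants are known for related promises. The
$k$-median problem is hard under $\alpha$-centre proximity for $\alpha<3$ with
candidate centres \cite{ABS}, and for $\alpha<2$ without them \cite{BR}. Centre
proximity does not imply stability. Balcan, Haghtalab and White \cite{BHW} proved
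hardness of $(2-\eps)$-stable $k$-center. They also proved hardness of $k$-median
and $k$-means when perturbations may reassign a constant fraction of the points.
Khodamoradi, Mansouri and Zilles \cite{KMZ} give lower bounds for another
relaxation, called almost stability. For $k$-means and $k$-median under
Definition~\ref{def:stable}, the best published bound that we know is the
$1+\eps_0$ of \cite{FKS}.

Without stability, Feige's $1-1/e$ bound for maximum coverage \cite{Feige} makes
metric $k$-median and $k$-means hard to approximate below $1+2/e$ and $1+8/e$, by
the reduction of Guha and Khuller \cite{GK}. A recent preprint gives a matching
algorithm for $k$-median \cite{OAI}. For discrete Euclidean $k$-means,
Cohen-Addad, Karthik and Lee \cite{CKL} proved NP-hardness with factor $1.17$,
and obtained $1+2/e$ from their Johnson Coverage Hypothesis. As \cite{FKS}
stress, reductions of this type need not produce stable instances, even when the
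perfect solution is unique.

\subsection{Our Results}

Let $\cV$ be a family of nonempty subsets of a universe $X$. Let
$\opt\subseteq\cV$ be an exact cover, so each element lies in exactly one set of
$\opt$. For $\loc\subseteq\cV$, let $\unc(\loc)$ count the elements that lie in
no set of $\loc$. Let $\tch(\loc)$ count the elements that lie in some set of
$\loc\triangle\opt$.

\begin{definition}[Stable Exact Cover]
An instance $(X,\cV,k)$ is $\tau$-stable if it has an exact cover $\opt$ with $k$
sets such that $\unc(\loc)\ge\tau\cdot\tch(\loc)$ whenever $|\loc|=k$.
\end{definition}

This is the notion that clustering requires. A competing solution pays extra on
the uncovered elements, and a perturbation can favour it on all the touched ones.

\begin{theorem}\label{thm:cover}
Fix $\tau>0$ and $\eps>0$.
\begin{enumerate}
\item[(a)] If $\tau>1/e$, the cover $\opt$ of a $\tau$-stable instance can be
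found in polynomial time.
\item[(b)] If $\tau<1/e$, then unless $\mathrm{NP}=\mathrm{RP}$, no
polynomial-time algorithm finds, on every $\tau$-stable instance, $k$ sets
covering a $1-1/e+\eps$ fraction of $X$.
\end{enumerate}
\end{theorem}

The hard instances embed in the Hamming cube, which gives the following.

\begin{theorem}\label{thm:cluster}
Take a problem and its constant $A^*$ from the table below. Fix $\eps>0$ and
$1\le\alpha<\alpha^*=(A^*)^{1/p}$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no
polynomial-time $(A^*-\eps)$-approximation for $\alpha$-stable instances. In
particular, they cannot be solved exactly in polynomial time. The dimension is
$O(\log n)$ for $\ell_2$ and polynomial for $\ell_1$.
\end{theorem}

\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{given candidates $\cC$}&\multicolumn{2}{c}{$\cC=\cX$}\\
&$A^*$&$\alpha^*$&$A^*$&$\alpha^*$\\
\midrule
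$k$-means in $\ell_2$ &$1+2/e$&$1.317\ldots$&$1+1/e$&$1.169\ldots$\\
$k$-median in $\ell_2$&$1+(\sqrt3-1)/e$&$1.269\ldots$&$1+(\sqrt2-1)/e$&$1.152\ldots$\\
$k$-means in $\ell_1$ &$1+8/e$&$1.985\ldots$&$1+3/e$&$1.450\ldots$\\
$k$-median in $\ell_1$&$1+2/e$&$1.735\ldots$&$1+1/e$&$1.367\ldots$\\
\bottomrule
\end{tabular}
\end{center}

With given candidates, the optimal partition of our instances is stable too, so
these bounds also hold in the sense of \cite{ABS}. For $\cC=\cX$ we claim only
Definition~\ref{def:stable}. In view of \cite{OAI}, stability below $1+2/e$ does
not improve the approximability of metric $k$-median with given candidates at
all.

We do not show that $\alpha^*$ is the threshold for arbitrary clustering
instances. It is the threshold for the following class. A \emph{covering metric}
is obtained from a set system that has an exact cover with $k$ sets. Elements are
data points and sets are candidates. An element is at distance $1$ from the sets
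containing it and at distance $3$ from the others.

\begin{corollary}\label{cor:tight}
On covering metrics, let $\alpha^*=1+2/e$ for $k$-median and
$\alpha^*=\sqrt{1+8/e}$ for $k$-means. Then $\alpha$-stable instances are
solvable in polynomial time for fixed $\alpha>\alpha^*$. For $\alpha<\alpha^*$
they are not, unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

\medskip\noindent{\bf Hardness Reduction Techniques:}
Stability concerns all solutions, including those that differ from $\opt$ in one
set. An error of $\eps|X|$ is therefore useless, and every error must be
proportional to $|\loc\triangle\opt|$. It also rules out sets that nearly
duplicate a set of $\opt$. Parallel repetition and the usual forms of PCP
composition create such sets, because a label has many parts and may be wrong in
just one.

In our reduction each set is a single label of the inner verifier, and these
labels form a code of large distance. The composition is done inside the
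\emph{elements}. Each is a decision tree that branches first on an outer symbol
and then on an inner one. This is a two-level form of Feige's gadget
\cite{Feige}. The algebraic ingredients are familiar: arithmetization and curves
through query points \cite{ALMSS}, composition with low error \cite{RS,DFKRS},
constant-degree encodings of subexponential length \cite{Khot,ABSSW}, and
canonical proofs \cite{DGG,Par}.

To obtain geometry, we colour the axis-parallel lines of a grid at random and
then use the Hamming embedding of \cite{CKL}. The Johnson Coverage Hypothesis is
not assumed. This step resembles transference to sparse random sets \cite{CG},
but again the error has to be proportional to $|\loc\triangle\opt|$.

\medskip\noindent{\bf Outline of the paper:}
Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:road} states the two
reductions. The first is proved in Sections~\ref{sec:code} and~\ref{sec:tuple},
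and the second in Section~\ref{sec:grid}. Section~\ref{sec:cluster} treats
clustering.

\section{Solving Stable Instances Above the Threshold}\label{sec:alg}

We prove Theorem~\ref{thm:cover}(a). Rounding has been used for stable problems
since \cite{MMV}. Here it serves as a separation oracle, because the promise of
stability is a system of linear inequalities in the unknown cover.

Decrease $\tau$ to a rational number in $(1/e,1)$. Let $\cV_j$ be the family of
sets containing $j$, and let
\[
P=\Big\{x\ge0:\ \sum_v x_v=k,\ \sum_{v\in\cV_j}x_v=1\text{ for all }j\in X\Big\}.
\]
For $x\in P$ define
\[
G_x(\loc)=\unc(\loc)-\tau\sum_{j\in X}\Big(1-\sum_{v\in\cV_j}x_v\,
\one[\loc\cap\cV_j=\{v\}]\Big).
\]
At $x=\one_\opt$ this is $\unc(\loc)-\tau\tch(\loc)$. So the polytope
$Q=\{x\in P: G_x(\loc)\ge0\text{ whenever }|\loc|=k\}$ contains $\one_\opt$. By
stability, $\one_\opt$ is the only integral point of $P$.

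\begin{lemma}\label{lem:sep}
Given a non-integral $x\in P$, one can find in polynomial time a family $\loc$ of
$k$ sets with $G_x(\loc)<0$.
\end{lemma}
\begin{proof}
Put each $v$ in $\loc$ independently with probability $x_v$. Fix $j$, and let
sums and products range over $\cV_j$. The expected contribution of $j$ is
$u_j-\tau t_j$, where
\[
u_j=\prod_v(1-x_v),\qquad t_j=1-\sum_v x_v^2\prod_{v'\ne v}(1-x_{v'}).
\]
If some $x_v=1$, both vanish. Otherwise $u_j>0$. We use $e^{-z}-1+z\ge z^2/e$ on
$[0,1]$, which holds because $(e^{-z}-1+z)/z^2=\int_0^1(1-s)e^{-sz}ds$ is
decreasing. It gives
\[
\frac1{u_j}=e\prod_v\frac{e^{-x_v}}{1-x_v}
\ge e\prod_v\Big(1+\frac{x_v^2}{e(1-x_v)}\Big)
\ge e+\sum_v\frac{x_v^2}{1-x_v}.
\]
Multiplying by $u_j$ shows $t_j\ge eu_j>0$. The second case occurs for some $j$,
so $\E\,G_x(\loc)<0$.

The contribution of $j$ to $G_x(\loc)$ can also be written as
\[
(1-\tau)\one[\loc\cap\cV_j=\emptyset]
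+\tau\sum_v x_v\one[\loc\cap(\cV_j\setminus\{v\})=\emptyset]-\tau .
\]
Keep $x$ fixed and regard the expectation as a function of the inclusion
probabilities $y$. Up to a constant, it is a nonnegative combination of products
$\prod(1-y_v)$. It is therefore concave when one coordinate rises and another
falls at the same rate. Pipage rounding \cite{AgS}, started at $y=x$, reaches an
integral vector of sum $k$ without increasing it.
\end{proof}

Thus $Q=\{\one_\opt\}$, and Lemma~\ref{lem:sep} gives a separation oracle for
$Q$. The defining inequalities have polynomial encoding length, so the ellipsoid
method finds the point of $Q$ in polynomial time \cite{GLS}. This proves
Theorem~\ref{thm:cover}(a).

\section{Roadmap of the Reduction}\label{sec:road}

We reduce from \textsc{Unambiguous 3SAT}, in which the formula $\varphi$ has at
most one satisfying assignment. A bounded-error polynomial-time algorithm for
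this problem implies $\mathrm{NP}=\mathrm{RP}$ \cite{VV}.

Given $\loc$ and an element, let $a\in\{0,1\}$ indicate that the element's set in
$\opt$ is missing from $\loc$. Let $b$ count the sets of $\loc\setminus\opt$ that
contain the element. Define
\[
\psi(a,b)=e\cdot\one[a=1,\ b=0]-\one[a+b>0]+b-a.
\]
Then $|\psi(a,b)|\le a+b$, $\psi(0,b)\ge0$ and $\psi(1,0)>0$. Summing over
elements,
\begin{equation}\label{eq:sum}
\sum_{j\in X}\psi(a_j,b_j)=e\unc(\loc)-\tch(\loc)
+\sum_{v\in\loc\setminus\opt}|v|-\sum_{v\in\opt\setminus\loc}|v|.
\end{equation}
We will show that this sum is almost nonnegative for families $\loc$ of every
size. Unlike stability, this property is preserved by averaging.

A \emph{tuple system} over a set $V$ is a list of tuples with entries in $V$. The
positions of a tuple are its \emph{slots}, and entries may repeat. A function
$g:V\to[0,1]$ defines an experiment: choose a uniform tuple, and \emph{flip} each
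slot independently, with probability $g(v)$ if it holds $v$.

\begin{theorem}\label{thm:tuple}
For every $\eps>0$ there is a polynomial-time reduction from \textsc{Unambiguous
3SAT} to tuple systems of bounded tuple length with the following properties.
\begin{description}
\item[Yes case:] Some set $O\subseteq V$ occupies exactly one slot of every
tuple. Let $a$ indicate that this slot is flipped, and let $b$ count the other
flipped slots. For every $g$, $\E\,\psi(a,b)\ge-\eps\,\E\,b$.
\item[No case:] Let $b$ count all flipped slots. For every $g$,
$\E\,\psi(1,b)\ge-\eps\,\E\,b$.
\end{description}
\end{theorem}

\begin{theorem}\label{thm:grid}
For every $\eps>0$ there is a randomized polynomial-time reduction from
\textsc{Unambiguous 3SAT} that outputs a set system $(X,\cV)$, positive integers
$\Delta$ and $k_{\max}$, and a placement of $X\cup\cV$ in a Hamming cube. With
probability at least $2/3$ all of the following hold.
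\begin{enumerate}
\item An element is at distance $1$ from the sets containing it and at least $3$
from the other sets. Two elements coincide or are at distance at least $2$.
\item Every set has at least $\Delta/2$ elements. At most $\eps\Delta$ elements
share a location, and at most $\eps\Delta$ sets lie within distance $3$ of any
element or set. Also $|\cV|\le\eps|X|$ and $k_{\max}\Delta\le2|X|$.
\item {\bf Yes case:} There is an exact cover $\opt$ with $|\opt|\le k_{\max}$
such that $\unc(\loc)\ge(1/e-\eps)\tch(\loc)$ whenever $|\loc|\le|\opt|$.
\item {\bf No case:} $\unc(\loc)\ge(1/e-\eps)|X|$ whenever $|\loc|\le k_{\max}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:cover}(b) follows. Apply Theorem~\ref{thm:grid} with a small
enough $\eps$, run the supposed algorithm with a polynomial time limit for every
$k\le k_{\max}$, and accept if some output covers enough elements.

\section{Canonical Encodings and List Decoding}\label{sec:code}

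\subsection{The Encoding}

We need an encoding in which each satisfying assignment has exactly one valid
proof. Degree means total degree.

\begin{lemma}\label{lem:enc}
Let $\varphi$ be a 3CNF formula with $N$ variables. In each regime below there
are parameters $D_0,M$ such that the following holds for every $D\ge D_0$ and
every field $K$ of size $q>D$. There is an efficiently computable test on
polynomials $G:K^M\to K$. Given $z\in K^M$, it reads $G$ at no more than $D_0$
points and checks at most $D_0$ equations of degree at most three in the values
read.
\begin{enumerate}
\item Each satisfying assignment $w$ has a polynomial $G_w$ of degree at most
$D_0$ that passes for all $z$. Each variable has a fixed point of $K^M$ at which
$G_w$ equals its value under $w$.
\item A polynomial of degree at most $D$ that is not some $G_w$ passes for at
most a $4D/q$ fraction of $z$.
\end{enumerate}
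In the \emph{outer} regime, $D_0=O(\log^2N)$ and $M=O(\log N/\log\log N)$. In the
\emph{inner} regime, $D_0=O(m)$ and $M=O(mN^{1/m})$ for any chosen constant $m$.
\end{lemma}
\begin{proof}
We use a set $H\subseteq K^\ell$ and polynomials $\lambda_a$, $a\in H$, with
$\lambda_a(a')=\one[a=a']$ on $H$. In the outer regime, $\ell=1$,
$|H|=\lceil\log N\rceil$, $m=\lceil\log N/\log|H|\rceil$, and the $\lambda_a$ are
Lagrange polynomials. In the inner regime, $\ell=\lceil N^{1/m}\rceil$, $H$ is
the standard basis $\{e_1,\dots,e_\ell\}$, and the $\lambda_a$ are the coordinate
functions.

Pad $\varphi$ with variables forced to $0$, so that its variables are indexed by
$H^m$. For each variable $x$ add the tautology $(x=0)\vee(x=1)\vee(x=1)$. For a
polynomial $P$ in blocks $y_1,\dots,y_r\in K^\ell$, put
\[
(I_iP)(y)=\sum_{a\in H}\lambda_a(y_i)\,P(y_1,\dots,y_{i-1},a,y_{i+1},\dots,y_r).
\]
Then $I_1\cdots I_rP$ agrees with $P$ on $H^r$ and is a linear function of these
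values. We call it their interpolant. For $c\in\{0,1\}^3$, let $\varphi_c(x,y,z)$
be the interpolant of the indicator that $\varphi$ has the clause
$(x=c_1)\vee(y=c_2)\vee(z=c_3)$. Consider these identities in unknown polynomials
$W$ and $P_{c,i}$:
\begin{gather*}
W=I_iW\quad(1\le i\le m),\qquad
P_{c,0}=\varphi_c(x,y,z)\,(W(x)-c_1)(W(y)-c_2)(W(z)-c_3),\\
P_{c,i}=I_iP_{c,i-1}\quad(1\le i\le3m),\qquad P_{c,3m}=0.
\end{gather*}
A solution is determined by the values of $W$ on $H^m$. It exists exactly when
every $P_{c,0}$ vanishes on $H^{3m}$, that is, when these values are Boolean and
satisfy $\varphi$.

In the inner regime an identity $R=I_iP$ reads too many values. Let $J$ be the
linear map with $Je_j=e_{j+1}$ and $Je_\ell=0$. Suppressing the other blocks,
replace the identity by
\[
Y(0,0)=0,\qquad Y(u,u')=u_1P(u')+Y(J^{\top}u,Ju'),\qquad R(u)=Y(u,e_1),
\]
where $Y$ is a new unknown. As $J^\ell=0$, the first two identities have the
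unique solution $Y(u,u')=\sum_{j=1}^{\ell}u_jP(J^{j-1}u')$. The third then says
$R=I_iP$.

There are $O(m)$ unknowns $Q_j$. Regard each as a polynomial in $3m+1$ blocks,
adding the identity that setting its unused blocks to zero does not change it.
Combine them as $G(s,y)=\sum_j\Lambda_j(s)Q_j(y)$, where the $\Lambda_j$ are
Lagrange polynomials at distinct $s_j\in K$. Read $Q_j(y)$ as $G(s_j,y)$, and add
the identity $G(s,y)=\sum_j\Lambda_j(s)G(s_j,y)$.

The polynomial solutions $G$ now correspond bijectively to the satisfying
assignments, and $M=(3m+1)\ell+1$. Their degrees, the degrees of the
coefficients, and the numbers of identities and of values read are $O(m|H|)$ in
the outer regime and $O(m)$ in the inner one. Let $D_0$ bound all of these. The
test evaluates the identities at $z$. If $G$ has degree at most $D$ and violates
an identity, the difference of its two sides is a nonzero polynomial of degree at
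most $4D$. The Schwartz--Zippel lemma finishes the proof.
\end{proof}

\subsection{Views and Labels}

A formula may come with a collection of \emph{ports}, each an $n_0$-tuple of its
variables. A \emph{view} $L$ consists of points $z,z_1,z_2\in K^M$ and ports
$\xi_1,\dots,\xi_t$. In a uniform view these are all independent and uniform. We
allow $t=0$.

Let $D=D_0+n_0t$. The \emph{special points} of $L$ are those read by the test at
$z$ and those holding the variables of its ports. Let $\gamma$ be the
interpolating curve, of degree less than $D$, that visits them at fixed distinct
parameters $s_1,s_2,\dots$. Put
\[
\Gamma_L(s,r_1,r_2)=\gamma(s)+r_1z_1+r_2z_2,\qquad
\Omega=K\times K\times(K\setminus\{0\}).
\]
A \emph{label} of $L$ is a polynomial $\sigma(s,r_1,r_2)$ of degree at most
$D^2$, and of degree at most $D$ in $r_1$, whose values $\sigma(s_j,0,0)$ pass
the test at $z$ and are Boolean at the ports. So a label \emph{reads} a string in
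$\{0,1\}^{n_0}$ at each port. A satisfying assignment $w$ gives the label
$w|_L=G_w\circ\Gamma_L$.

Let $L$ and $\omega\in\Omega$ be uniform and independent, and let
$y=\Gamma_L(\omega)$. Then $y$ is uniform and independent of the ports. We use
three more facts.
\begin{enumerate}
\item[(V1)] Distinct polynomials of degree at most $D^2$ agree on at most a
$D^2/(q-1)$ fraction of $\Omega$.
\item[(V2)] The line $r_1\mapsto\Gamma_L(s,r_1,r_2)$ has uniform and independent
base point and direction.
\item[(V3)] Every real function $f(L)$ satisfies
$\Var(\E[f\mid y])\le\E f^2/q$.
\end{enumerate}
The first two are immediate. For (V3), put $u(y)=\E[f\mid y]-\E f$. The points
$\Gamma_L(\omega)$ and $\Gamma_L(\omega')$ are independent unless
$r_1/r_2=r_1'/r_2'$, an event of probability $1/q$. Hence
$\E(\E[u\mid L])^2\le\E u^2/q$. By Cauchy--Schwarz,
$\E u^2=\E[fu]\le(\E f^2\cdot\E u^2/q)^{1/2}$, as required.

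\subsection{A Decoding Lemma}

We use the line--point test of Harsha, Kumar, Saptharishi and Sudan, which
sharpens that of Arora and Sudan \cite{ArS}.

\begin{theorem}[{\cite[Theorem 1.5]{HKSS}}]\label{thm:ldt}
For every $\rho>0$ there is $C$ such that the following holds for all $M$, $D$
and $q\ge CD$. Let $f:K^M\to K$, and assign to each line a univariate polynomial
of degree at most $D$. Suppose the two agree at a random point of a random line
with probability at least $\rho$. Then $f$ agrees with some polynomial of degree
at most $D$ on at least a $\rho/2$ fraction of $K^M$.
\end{theorem}

Allowing the zero direction, as (V2) does, changes the probability by at most
$1/q$ and only affects $C$.

In the next lemma, both the list size and the error vanish with $\mu$. This is
what stability needs.

\begin{lemma}\label{lem:decode}
For every $\eta\in(0,1/2)$ there is $T=T(\eta)\ge2/\eta$ such that the following
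holds when $q\ge TD^2$. Let $\cB$ be a random set of labels of a uniform view
$L$, with $(L,\cB)$ independent of $\omega$, and let $\mu=\E|\cB|$. There is a
set $\Lambda$ of at most $T\min\{1,\mu\}$ satisfying assignments such that
$\cB'=\cB\setminus\{w|_L:w\in\Lambda\}$ satisfies
\[
\Pr_y\Big[\ \exists c\in K:\
\Pr[\,\exists\sigma\in\cB':\sigma(\omega)=c\mid y\,]\ge\eta\ \Big]\le\eta\mu .
\]
\end{lemma}
\begin{proof}
Call $y$ \emph{heavy} if such a value $c$ exists. Start with $\Lambda=\emptyset$.
If $\mu\ge1/\eta$ there is nothing to prove.

If $\mu\le\eta/2$, let $f(L)=\Pr[\cB\ne\emptyset\mid L]$, so that
$\E f^2\le\E f\le\mu$. A heavy $y$ has $\E[f\mid y]\ge\eta$. By (V3) and
Chebyshev's inequality, this has probability at most $4\mu/(q\eta^2)\le\eta\mu$.

Now let $\eta/2<\mu<1/\eta$, and put $\rho=\eta^7/16$. Suppose the set $Y$ of
points that are heavy for the current $\cB'$ has measure more than $\eta\mu$. For
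$y\in Y$, let $f(y)$ be a value that witnesses this. Extend $f$ to $K^M$ so that
no polynomial of degree at most $D$ agrees with it on more than $\rho q^M/4$
points outside $Y$. A random extension works for large $T$: there are at most
$q^{(D+1)^M}$ polynomials, $D+1\le\sqrt q$, and by Hoeffding's inequality each
polynomial fails with probability at most $\exp(-\rho^2q^M/32)$.

With probability at least $\eta^3/2$, some $\sigma\in\cB'$ has
$\sigma(\omega)=f(y)$. Also $\Pr[|\cB|>4/\eta^4]\le\eta^3/4$. So a uniformly
chosen member of $\cB'$ has $\sigma(\omega)=f(y)$ with probability at least
$\rho$. Its restriction to the line in (V2) has degree at most $D$ and is chosen
independently of $r_1$. The best-fitting polynomial on each line does at least as
well. By Theorem~\ref{thm:ldt}, some $Q$ of degree at most $D$ agrees with $f$ on
measure at least $\rho/2$, and hence on measure at least $\rho/4$ inside $Y$.
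Therefore
\[
\Pr[\,\exists\sigma\in\cB':\sigma(\omega)=Q(y)\,]\ge\eta\rho/4 .
\]
By (V1), labels other than $Q\circ\Gamma_L$ contribute at most
$\mu D^2/(q-1)\le\eta\rho/8$. Thus
$\Pr[Q\circ\Gamma_L\in\cB']\ge\eta\rho/8>4D/q$. Labels pass the test, so
Lemma~\ref{lem:enc} gives $Q=G_w$ for a satisfying assignment $w$.

Add $w$ to $\Lambda$ and repeat. Each round lowers $\E|\cB'|$ by at least
$\eta\rho/8$, so there are at most $8/(\eta^2\rho)$ rounds. This is at most
$T\min\{1,\mu\}$ once $T\ge16/(\eta^3\rho)$.
\end{proof}

\section{Reduction From \textsc{Unambiguous 3SAT} to Tuple Systems}
\label{sec:tuple}

We prove Theorem~\ref{thm:tuple}. Choose constants in this order:
\[
\eta=\min\{\eps/17,\,1/6\},\quad T_1=T(\eta^2),\quad t=\lceil4/\eta^4\rceil,\quad
\eta_2=\frac{\eta^3}{4T_1},\quad
n_0=\Big\lceil\log_2\frac{4T_1^2}{\eta^3}\Big\rceil .
\]

\subsection{The Reduction}

\noindent{\bf The Outer Level}\\
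Encode $\varphi$ in the outer regime, without ports. Let $q$ be the least power
of two that is at least $T(\eta_2)D^2$. Then $q=O(\log^4N)$, $q^M=N^{O(1)}$ and
$D^2/(q-1)\le\eta_2$. We write $\Pi$ for outer views and $\pi$ for their labels.
Let $\mathcal H$ be the set of $\mathbb F_2$-linear maps $K\to\{0,1\}^{n_0}$. Two
distinct field elements collide under a uniform $h\in\mathcal H$ with probability
$2^{-n_0}$.

\medskip\noindent{\bf The Inner Level}\\
For each $\Pi$, take a circuit whose input is the coefficient list of a
polynomial $\pi$ within the degree bounds. The circuit checks that $\pi$ is a
label of $\Pi$, and it computes $h(\pi(\omega))$ for all
$(\omega,h)\in\Omega\times\mathcal H$. Introducing a variable for each gate gives
a 3CNF formula $\varphi_\Pi$. Its satisfying assignments correspond bijectively
to the labels of $\Pi$, and we identify the two. Its ports are indexed by pairs
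$\xi=(\omega,h)$, and port $\xi$ consists of the variables holding
$h(\pi(\omega))$.

Pad these formulas, using variables forced to $0$, to a common size
$N'=(\log N)^{O(1)}$. Choose a constant $m$ with $(N')^{1/m}\le\log N$. Encode
each $\varphi_\Pi$ in the inner regime, with $t$ ports per view. The degree
parameter $D'$ is a constant and the dimension is $M'=O(\log N)$. Use a field
$K'$ of constant size $q'\ge T_1(D')^2$, so that $(D')^2/(q'-1)\le\eta^2$. There
are polynomially many inner views, each with a bounded number of labels.

\medskip\noindent{\bf The Tuples}\\
Let $V$ consist of all triples $(\Pi,L,\sigma)$, where $L$ is a view for
$\varphi_\Pi$ and $\sigma$ is a label of $L$. A tuple is generated as follows.
\begin{enumerate}
\item Choose a \emph{root} $x=(y,h)$ uniformly from $K^M\times\mathcal H$.
\item Independently for each $c\in\{0,1\}^{n_0}$, form a \emph{branch}. Choose
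$(\Pi,\omega)$ uniformly subject to $\Gamma_\Pi(\omega)=y$, and choose
$y'\in(K')^{M'}$ uniformly. The \emph{context} of the branch is
$\kappa=(\Pi,\xi,y')$, where $\xi=(\omega,h)$.
\item In each branch $c$, independently for each $c'\in K'$, form a \emph{group}.
Choose an inner view $L$, an index $i\le t$ and an inner parameter $\omega'$
uniformly subject to $\xi_i=\xi$ and $\Gamma_L(\omega')=y'$. Create a slot
holding $(\Pi,L,\sigma)$ for every label $\sigma$ that reads $c$ at its $i$th
port and has $\sigma(\omega')=c'$.
\end{enumerate}
There are boundedly many choices, and each is uniform on a set of fixed
polynomial size. So we can list all outcomes, and the tuples have bounded length.
Before any conditioning, $(\Pi,\xi,y')$ is uniform in every branch and
$(\Pi,L,i,\omega')$ is uniform in every group.

\subsection{Completeness Analysis}

Suppose $w$ satisfies $\varphi$. The \emph{planted} label of $\Pi$ is
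$\pi^*=w|_\Pi$, and the planted label of an inner view $L$ is $\pi^*|_L$. Let $O$
consist of the triples with planted labels. In every group, the planted label
reads $c^*=h(G_w(y))$ and takes the value $G_{\pi^*}(y')$ at $\omega'$. So it
receives a slot exactly in branch $c^*$ and group $c'=G_{\pi^*}(y')$. We call
these the planted branch and the planted group. Hence $O$ occupies exactly one
slot of each tuple.

The root determines which branch is planted, and that branch's context determines
which group is planted. So the planted branch and group also have the uniform
laws above.

\subsection{Stability and Soundness Analysis}

We treat both cases together. In the No case nothing is planted, $a=1$, and
statements about planted objects are omitted.

Fix $g$. We generate the flips as follows. Each group draws its own random set
$\cB$ of non-planted labels of its view, including each $\sigma$ independently
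with probability $g(\Pi,L,\sigma)$. It flips those of its slots whose labels lie
in $\cB$. The planted slot uses a separate coin. Let $\mu_\Pi=\E[|\cB|\mid\Pi]$
and $\mu=\E\mu_\Pi$. Given $(i,\omega')$, each label matches exactly one pair
$(c,c')$. Therefore $\E\,b=\mu$.

For each $\Pi$, apply Lemma~\ref{lem:decode} to $\varphi_\Pi$ with parameter
$\eta^2$. We get a set $\Lambda_\Pi$ of at most $T_1\min\{1,\mu_\Pi\}$ outer
labels, and the reduced set $\cB'$. Since $\pi^*|_L\notin\cB$, we may assume
$\pi^*\notin\Lambda_\Pi$. Define
\[
r(\kappa,c')=\Pr[\,\exists\sigma\in\cB':\sigma(\omega')=c'\mid\kappa\,].
\]
Call $\kappa$ \emph{bad} if $r(\kappa,c')\ge\eta$ for some $c'$.

\begin{claim}\label{cl:inner}
$\Pr[\kappa\text{ is bad}]\le2\eta^2\mu$.
\end{claim}
\begin{proof}
Let $\bar r(\Pi,y',c')$ be the average of $r$ over $\xi$. By
Lemma~\ref{lem:decode}, except with probability $\eta^2\mu$ we have
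$\bar r<\eta^2\le\eta/2$ for all $c'$.

Condition on $\Pi$ and $y'$, and fix $c'$. Let $f$ indicate the event defining
$r$. It does not depend on $i$, so $r=\frac1t\sum_{j\le t}\E[f\mid\xi_j=\xi]$.
The ports are independent, so
$\sum_j\Var(\E[f\mid\xi_j])\le\Var f\le\bar r$. By convexity,
$\Var_\xi r\le\bar r/t$. Moreover $\E\sum_{c'}\bar r\le\mu$. By Chebyshev's
inequality, the probability that $r-\bar r\ge\eta/2$ for some $c'$ is at most
$4\mu/(t\eta^2)\le\eta^2\mu$.
\end{proof}

Call branch $c$ \emph{light} if its context is not bad and $h(\pi(\omega))\ne c$
for all $\pi\in\Lambda_\Pi$. A label in $\cB\setminus\cB'$ reads $h(\pi(\omega))$
for some $\pi\in\Lambda_\Pi$, so it has no slot in a light branch. Hence, given
the context of a light branch, each of its groups flips a non-planted slot with
probability less than $\eta$.

Call the root $x$ \emph{good} if, given $x$, each individual branch is light with
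probability at least $1-2\eta$.

\begin{claim}\label{cl:outer}
The root fails to be good with probability at most $3\eta\mu$. The planted branch
fails to be light with probability at most $\eta\mu$. The planted group flips a
non-planted slot with probability at most $\eta\mu$.
\end{claim}
\begin{proof}
For $s\in K$ let $p_y(s)=\Pr[\exists\pi\in\Lambda_\Pi:\pi(\omega)=s\mid y]$. Then
$\sum_sp_y(s)\le T_1$ and $\E\sum_sp_y(s)\le T_1\mu$. Apply
Lemma~\ref{lem:decode} at the outer level to the sets $\Lambda_\Pi$, with
parameter $\eta_2$. Nothing is removed, because $\varphi$ has no satisfying
assignment other than $w$ and $w|_\Pi\notin\Lambda_\Pi$. So
$\max_sp_y(s)<\eta_2$ except on a set of $y$ of measure at most $\eta_2T_1\mu$.

Put $p_x(c)=\sum_{s:h(s)=c}p_y(s)$. For each remaining $y$,
\[
\E_h\sum_cp_x(c)^2\le(\eta_2+2^{-n_0}T_1)\sum_sp_y(s).
\]
Hence $\max_cp_x(c)\ge\eta$ has probability at most
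$\eta_2T_1\mu+(\eta_2+2^{-n_0}T_1)T_1\mu/\eta^2\le\eta\mu$. By
Claim~\ref{cl:inner} and Markov's inequality,
$\Pr[\kappa\text{ is bad}\mid x]>\eta$ has probability at most $2\eta\mu$. A root
that avoids both events is good.

For the second statement, note that $c^*=h(\pi^*(\omega))$. By (V1), a fixed
$\pi\ne\pi^*$ has $h(\pi(\omega))=c^*$ with probability at most
$\eta_2+2^{-n_0}$. The failure probability is thus at most
$2\eta^2\mu+T_1\mu(\eta_2+2^{-n_0})\le\eta\mu$.

The third event requires a label of $\cB$ to agree with the planted label at
$\omega'$. By (V1) this has probability at most $\eta^2\mu$.
\end{proof}

We next show that a branch avoids all flips about as often as a Poisson variable
vanishes. We use $1-u\ge\exp(-u/(1-\theta))$ for $0\le u\le\theta<1$.

\begin{claim}\label{cl:poisson}
Condition on a good root. Let $b_c$ count the flipped slots in a non-planted
branch $c$. Then $\Pr[b_c=0]\ge\exp(-\E\,b_c/(1-3\eta))$.
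\end{claim}
\begin{proof}
If the branch is light, put $s=\E[b_c\mid\kappa]$ and $u=0$. Otherwise put $s=0$
and $u=\min\{1,\E[b_c\mid\kappa]\}$. Then
$\Pr[b_c=0\mid\kappa]\ge(1-u)e^{-s/(1-\eta)}$. This follows from independence of
the groups in the first case and from the union bound in the second. Also
$\E u\le2\eta$. Jensen's inequality for the measure weighted by $1-u$ gives
\[
\Pr[b_c=0]\ge(1-\E u)\exp\Big(-\frac{\E s}{(1-\eta)(1-\E u)}\Big)
\ge\exp\Big(-\frac{\E u+\E s}{1-3\eta}\Big).
\]
Finally, $\E u+\E s\le\E\,b_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuple}]
Let $b'$ count the flipped slots outside the planted group. We have
$\psi(a,b)\ge a(e\one[b=0]+b-2)$ and $b\ge b'$. Since
$\Pr[b\ne b']\le\eta\mu$,
\[
\E\,\psi(a,b)\ge\E\big[a\,(e\one[b'=0]+b'-2)\big]-e\eta\mu .
\]
Condition on the root and on the context of the planted branch. Then $a$ and $b'$
are independent. Let $\bar b$ be the conditional mean of $b'$, and put
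$u=\bar b/(1-3\eta)$.

Suppose the root is good and the planted branch is light. The other branches and
the other groups of the planted branch are independent. So
Claim~\ref{cl:poisson} and lightness give $\Pr[b'=0]\ge e^{-u}$. As
$e^{1-u}\ge2-u$, the conditional mean of $e\one[b'=0]+b'-2$ is at least
$\bar b-u\ge-6\eta\bar b$.

The remaining outcomes have probability at most $4\eta\mu$ by
Claim~\ref{cl:outer}, and there the expression is at least $-2$. Altogether,
$\E\,\psi(a,b)\ge-(6+8+e)\eta\mu\ge-\eps\,\E\,b$.
\end{proof}

\section{Reduction From Tuple Systems to \textsc{Stable Exact Cover}}
\label{sec:grid}

We prove Theorem~\ref{thm:grid} with $36\eps$ in place of $\eps$, assuming
$\eps\le1/4$.

\subsection{The Reduction}

Take the tuple system of Theorem~\ref{thm:tuple}. Append a slot holding a new
symbol $\star$ to each tuple. Pad all tuples to a common length $F$ with another
symbol $\bot$. The members of $V\cup\{\star,\bot\}$ are the \emph{colours}.

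The symbol $\star$ lets us analyse both cases at once. In the Yes case, the
\emph{active} colours are those of $V$, and $O$ is as before. In the No case,
they are those of $V\cup\{\star\}$, and $O=\{\star\}$. Ignore slots with inactive
colours. In both cases $O$ occupies one slot of each tuple and, since
$\psi(0,b)\ge0$,
\begin{equation}\label{eq:base}
\E\,\psi(a,b)\ge-\eps\,\E\,b\qquad\text{for every }g.
\end{equation}

Let $Z=\lceil F^2/\eps\rceil$. Choose a uniform tuple, place its entries at
uniformly random distinct positions in $[Z]$, and fill the other positions with
$\bot$. Let $\nu$ be the law of the resulting vector $c=(c_1,\dots,c_Z)$, and let
$\nu_1$ be the common law of its coordinates. The least probability $\theta$ of a
colour under $\nu_1$ is at least inverse polynomial.

Let the integer $U$ be a large enough polynomial in $1/\theta$. A \emph{line}
means an axis-parallel line of the grid $[U]^Z$. Write $\ell_i(x)$ for the line
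through $x$ in direction $i$. Give each line an independent colour
$\chi(\ell)\sim\nu_1$, and give each point the weight
\[
W(x)=\frac{\nu\big(\chi(\ell_1(x)),\dots,\chi(\ell_Z(x))\big)}
{\prod_i\nu_1(\chi(\ell_i(x)))}\le\theta^{-Z}.
\]
Let $M_0=\lceil Z^3/\eps\rceil$ and $\Delta=M_0U$. The universe $X$ has
$\lceil M_0W(x)\rceil$ copies of each point $x$. The family $\cV$ consists of the
lines with a colour in $V$, each containing the elements that lie on it. Put
$k_{\max}=\lfloor|X|/((1-2\eps)\Delta)\rfloor$.

Place $x$ at the indicator vector of $\{(i,x_i):i\le Z\}$ in
$\{0,1\}^{[Z]\times[U]}$. Place a line at the indicator vector of its $Z-1$ fixed
coordinates. Item~1 of Theorem~\ref{thm:grid} is immediate.

\subsection{Stability Analysis}

For a set $\cD$ of lines with active colours, let $a_x$ count its lines through
$x$ with colours in $O$. Let $b_x$ count its other lines through $x$. If
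$W(x)>0$, then $a_x\le1$. Sums below omit terms of weight zero.

\begin{lemma}\label{lem:lift}
With probability at least $9/10$, every such $\cD$ satisfies
\[
\sum_xW(x)\big(\psi(a_x,b_x)+4\eps(a_x+b_x)\big)\ge-\eps U|\cD| .
\]
\end{lemma}

We use two standard inequalities \cite{LT}. Let $s_\ell$ be independent random
signs, and let $\cE$ range over a finite set. \emph{Symmetrization} says that for
independent random functions $Y_\ell$,
\[
\E\max_\cE\sum_\ell\big(\E Y_\ell(\cE)-Y_\ell(\cE)\big)
\le2\,\E\max_\cE\sum_\ell s_\ell Y_\ell(\cE).
\]
\emph{Contraction} says that for fixed real functions $C_\ell$ and $1$-Lipschitz
maps $\phi_\ell$,
\[
\E\max_\cE\sum_\ell s_\ell\,\phi_\ell(C_\ell(\cE))
\le\E\max_\cE\sum_\ell s_\ell\,C_\ell(\cE).
\]

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We reveal the colours one direction at a time. A \emph{coloured line} is any pair
$(\ell,v)$ of a line and a colour. Their number $N_0$ lies between $U$ and
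$ZU^{Z-1}/\theta$. Let $\cD$ be a set of coloured lines, and let $c$ be in the
support of $\nu$. Among the indices $i$ with $(\ell_i(x),c_i)\in\cD$, let $a$
count those with $c_i\in O$, and let $b$ count those with another active colour.
Put $f(x,c,\cD)=\psi(a,b)+4\eps(a+b)$, so $|f|\le2Z$. Define
\[
\Phi_i(\cD)=\sum_x\sum_c\nu(c)\,f(x,c,\cD)
\prod_{l\le i}\frac{\one[\chi(\ell_l(x))=c_l]}{\nu_1(c_l)} .
\]
When each line of $\cD$ carries its own colour $\chi(\ell)$, $\Phi_Z(\cD)$ is the
sum in the lemma. We prove by induction that, with probability at least
$1-i/(10Z)$,
\begin{equation}\label{eq:ind}
\Phi_i(\cD)\ge-\lambda_iU|\cD|\qquad\text{for all }\cD.
\end{equation}
Here $\lambda_0=0$ and $\lambda_i=\lambda_{i-1}/\theta+\zeta$, with
$\zeta=\eps\theta^Z/Z$. This suffices, since $\lambda_Z\le\eps$.

\medskip\noindent{\bf Base case.}
Fix $x$. Let $g(v)$ be the fraction of indices $i$ with $(\ell_i(x),v)\in\cD$.
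Suppose the $F$ slots chose their positions in $[Z]$ independently. Then $(a,b)$
would have the law in \eqref{eq:base}. The positions are distinct with some
probability $P\ge1-\eps$, and conditioning on this gives $\nu$. Each position
remains uniform when we condition on this event or on its complement. So $a+b$
has the same mean $\bar m$ in both cases. Using $|\psi|\le a+b$,
\[
-\eps\bar m\le P\cdot\E_\nu\psi+(1-P)\bar m .
\]
Hence $\E_\nu\psi\ge-4\eps\bar m$, which says $\E_\nu f\ge0$. Thus
$\Phi_0(\cD)\ge0$.

\medskip\noindent{\bf Inductive step.}
Fix colours in the directions before $i$ for which \eqref{eq:ind} holds for
$i-1$. Let $\cE$ be a set of coloured lines in directions other than $i$. For a
line $\ell$ in direction $i$ and a colour $v$, let $A_{\ell,v}(\cdot)$ be the
part of $\Phi_{i-1}(\cdot)$ with $x\in\ell$ and $c_i=v$, divided by $\nu_1(v)$.
Put
\[
B_{\ell,v}(\cE)=A_{\ell,v}(\cE\cup\{(\ell,v)\})+\frac{\lambda_{i-1}U}{\nu_1(v)},
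\qquad
Y(\cE)=\sum_\ell\min\{A_{\ell,\chi(\ell)}(\cE),\,B_{\ell,\chi(\ell)}(\cE)\}.
\]
Each pair $(x,c)$ involves just one coloured line in direction $i$. So the best
choice of a set $\cD_i$ of such lines can be made separately for each of them.
Averaging over the colours in direction $i$, we get
\[
\E Y(\cE)=\min_{\cD_i}\big(\Phi_{i-1}(\cE\cup\cD_i)+\lambda_{i-1}U|\cD_i|\big)
\ge-\lambda_{i-1}U|\cE| .
\]
For the same reason,
$\Phi_i(\cE\cup\cD_i)+\lambda_{i-1}U|\cD_i|/\theta\ge Y(\cE)$ for every $\cD_i$.
It remains to show that, with probability at least $1-1/(10Z)$,
\begin{equation}\label{eq:dev}
\E Y(\cE)-Y(\cE)\le\zeta U|\cE|\qquad\text{for all }\cE.
\end{equation}

We have $A(\emptyset)=0$. We also have $B(\emptyset)\ge0$, because $f\ge0$ when
$a+b\le1$. Hence $Y(\emptyset)=0$, and
$\mathrm{dev}_d=\max_{|\cE|\le d}(\E Y(\cE)-Y(\cE))$ is nonnegative. Write
\[
\min\{A(\cE),B(\cE)\}=A(\cE)+\phi\big(B(\cE)-B(\emptyset)-A(\cE)\big),\qquad
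\phi(u)=\min\{0,u+B(\emptyset)\}.
\]
Apply symmetrization, and then contraction with the colours fixed. This bounds
$\E\,\mathrm{dev}_d$ by twice the sum of two terms of the form
$\E\max_{|\cE|\le d}\sum_\ell s_\ell C_\ell(\cE)$. In one $C=A$, and in the other
$C=B-B(\emptyset)-A$. In both,
\[
C_\ell(\cE)=\sum_{x\in\ell}C_x(\cE),\qquad|C_x(\cE)|\le R:=6Z\theta^{-Z}.
\]
Moreover, $C_x(\cE)$ depends only on the members of $\cE$ through $x$, and it
vanishes if there are none.

Each member of $\cE$ lies in one hyperplane $x_i=u$. Fix a set $\cE'$ of $r\ge1$
coloured lines in one such hyperplane. The sum
$\sum_{x:x_i=u}s_{\ell_i(x)}C_x(\cE')$ has at most $rU$ nonzero terms, and their
signs are independent. By Hoeffding's inequality, it exceeds
$Rr\sqrt{8U\ln N_0}$ with probability at most $N_0^{-4r}$. There are at most
$N_0^r$ such sets. So, except with probability $2N_0^{-3}$, this happens for none
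of them. In that case, summing over hyperplanes gives
\[
\sum_\ell s_\ell C_\ell(\cE)\le R|\cE|\sqrt{8U\ln N_0}\qquad\text{for all }\cE .
\]
In the exceptional case the sum is still at most $R|\cE|U$. Therefore
$\E\,\mathrm{dev}_d=O(Rd\sqrt{U\log N_0})$.

Apply Markov's inequality for each power of two $d\le2N_0$. With probability at
least $1-1/(10Z)$, the left side of \eqref{eq:dev} is
$O(ZR\sqrt U\log^{3/2}N_0)\cdot|\cE|$ for all $\cE$. This is at most
$\zeta U|\cE|$ when $U$ is a large enough polynomial in $1/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Condition on the colour of one line. The weights of its $U$ points are then
independent, bounded by $\theta^{-Z}$, and of mean $1$. By Hoeffding's inequality
and a union bound, with probability at least $9/10$ every line has weight
$(1\pm\eps)U$. Assume this and the conclusion of Lemma~\ref{lem:lift}.

Rounding adds less than one element per point, hence at most $\eps\Delta$ per
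line. So every line has $(1\pm2\eps)\Delta$ elements. As $|\psi|\le a+b$, every
set $\cD$ of lines with active colours satisfies
\begin{equation}\label{eq:final}
\sum_{j\in X}\psi(a_j,b_j)\ge-\big(\eps+4\eps(1+\eps)+\eps\big)\Delta|\cD|
\ge-7\eps\Delta|\cD| .
\end{equation}

We check item 2. A location holds at most
$\lceil M_0\theta^{-Z}\rceil\le\eps\Delta$ elements for large $U$. A line within
distance $3$ of a given point or line shares at least $Z-2$ fixed coordinates
with it. So there are at most $Z^3U\le\eps\Delta$ such lines. The other bounds
follow from $|\cV|\le ZU^{Z-1}$ and $|X|\ge\Delta U^{Z-1}/2$.

Let $\opt$ be the family of lines with colours in $O$. It is an exact cover of
$X$, so $|\opt|\le k_{\max}$. We apply \eqref{eq:sum} and \eqref{eq:final} to
$\cD=\loc\triangle\opt$.

\medskip\noindent{\bf Yes case.}
Let $|\loc|\le|\opt|$ and $d=|\opt\setminus\loc|$. Then
$|\loc\setminus\opt|\le d$ and $\tch(\loc)\ge\Delta d/2$. Therefore
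\[
e\unc(\loc)\ge\tch(\loc)-4\eps\Delta d-14\eps\Delta d\ge(1-36\eps)\tch(\loc).
\]

\noindent{\bf No case.}
Now $\opt$ consists of the lines coloured $\star$, which are not in $\cV$. So
every element is touched. If $|\loc|\le k_{\max}$, then
$\sum_{v\in\loc}|v|\le(1+8\eps)|X|$ and $\Delta|\cD|\le4|X|$. Therefore
$e\unc(\loc)\ge(1-8\eps-28\eps)|X|$.
\end{proof}

\section{Reduction From \textsc{Stable Exact Cover} to \textsc{Stable}
$k$-\textsc{Means}}\label{sec:cluster}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Serving a point from Hamming distance $h$ costs $h^\gamma$, where $\gamma=p$ in
$\ell_1$ and $\gamma=p/2$ in $\ell_2$. Let $\beta=3^\gamma$ for given candidates,
and $\beta=2^\gamma$ for $\cC=\cX$. In every case $A^*=1+(\beta-1)/e<\beta$. Fix
$A$ with $\alpha^p<A<A^*$. Apply Theorem~\ref{thm:grid} with a small constant
$\eps'$ for which
\[
c_0:=(\beta-1)(1/e-\eps')-(A-1)>48\eps'.
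\]
For given candidates take $\cX=X$ and $\cC=\cV$. In the other model take
$\cX=\cC=X\cup\cV$.

In $\ell_2$, reduce the dimension to $O(\log n)$ by the Johnson--Lindenstrauss
lemma \cite{JL}. In either norm, separate coinciding points by tiny offsets in
one extra coordinate. Make the distortion so small that, after scaling, every
$\alpha$-perturbation $\delta'$ satisfies
\[
h^\gamma\le\delta'(u,v)^p\le Ah^\gamma
\qquad\text{for all $u,v$ at original Hamming distance }h\ge1,
\]
and so that $\delta(u,v)^p\le(1+\eps')h^\gamma$ for these pairs.

\medskip\noindent{\bf Completeness:}
Take $k=|\opt|$. The unperturbed cost of $\opt$ is at most $(1+O(\eps'))|X|$. Fix
$\delta'$ and a solution $\loc\ne\opt$, and let $d=|\loc\setminus\opt|\ge1$. We
bound the cost of $\loc$ minus the cost of $\opt$ under $\delta'$.

First consider given candidates. An untouched element lies in the same single set
of $\loc$ and of $\opt$. That set serves it at cost at most $A$, and every other
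centre of either solution costs at least $\beta>A$. So the element contributes
zero. A touched element pays at most $A$ in $\opt$. In $\loc$ it pays at least
$1$, and at least $\beta$ if it is uncovered. The difference is therefore at
least
\begin{equation}\label{eq:gap}
(\beta-1)\unc(\loc)-(A-1)\tch(\loc)\ge c_0\tch(\loc)\ge c_0\Delta d/2>0 .
\end{equation}
Hence the instance is $\alpha$-stable. Each element is always served in $\opt$ by
the set containing it, so the partition is stable as well.

Now let $\cC=\cX$. We repeat the count with $\loc\cap\cV$ as the family of sets.
It has at most $k$ members and misses $d$ sets of $\opt$. A centre at another
element's location costs at least $\beta$. So only two corrections to
\eqref{eq:gap} are needed.
\begin{itemize}
\item At most $\eps'\Delta d$ elements originally coincide with a centre of
$\loc$. Each lowers the bound by at most $2\beta\le8$.
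\item The members of $\cV$ are now data points. Each is within Hamming distance
$2$ of $\opt$, so it pays at most $A2^\gamma<4^\gamma\le16$ there. It can pay
less in $\loc$ only if it is within distance $3$ of $\loc\setminus\opt$. This
holds for at most $\eps'\Delta d$ of them.
\end{itemize}
The difference is at least $(c_0/2-24\eps')\Delta d>0$, so this instance is
$\alpha$-stable too.

\medskip\noindent{\bf Soundness:}
Let $|\loc|\le k_{\max}$. At most $\eps'\Delta k_{\max}\le2\eps'|X|$ elements
originally coincide with a centre. Every other element pays at least $1$, and at
least $\beta$ if $\loc\cap\cV$ does not cover it. So the cost is at least
$(A^*-O(\eps'))|X|$.

For small $\eps'$, running an $(A^*-\eps)$-approximation for every
$k\le k_{\max}$ and evaluating its outputs distinguishes the two cases with
bounded error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
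Here $\beta=3^p$. The proof above for given candidates applies unchanged to
distances $1$ and $3$, and gives the lower bound.

For the upper bound, decrease $\alpha$ so that $A=\alpha^p$ lies strictly between
$1+(\beta-1)/e$ and $\beta$. The exact cover is the unique optimum $\opt$.
Stretch by $\alpha$ the distance from each element to its set in $\opt$. The cost
of $\loc$ then exceeds that of $\opt$ by exactly
$(\beta-1)\unc(\loc)-(A-1)\tch(\loc)$. So the set system is $\tau$-stable with
$\tau=(A-1)/(\beta-1)>1/e$, and Theorem~\ref{thm:cover}(a) applies.
\end{proof}

\section{Conclusion}

Assuming $\mathrm{NP}\ne\mathrm{RP}$, stable exact cover changes from hard to
easy at $\tau=1/e$. As a consequence, the constant $1+\eps_0$ in the lower bound
of \cite{FKS} can be replaced by any number below $\sqrt{1+2/e}$.

Our matching algorithm applies only to covering instances. Is $1+2/e$ the
stability threshold for all metric $k$-median instances with given candidates,
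and is $\sqrt{1+2/e}$ the threshold for Euclidean $k$-means? We have also not
treated continuous $k$-means, where centres may be placed anywhere.

\end{document}
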